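\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Adversarially Robust Bandit Convex Optimization\\ with Variance-Dependent Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ito, Tsuchiya and Honda showed that a multi-armed bandit algorithm can profit from small loss variance while staying robust to an adversary. Their algorithm learns to predict the loss of every arm, which is too expensive for a nonparametric class of losses. This paper shows that the phenomenon nevertheless holds for all bounded convex losses. For bandit convex optimization in dimension $d$, with one function value per round and an adaptive adversary, we give an algorithm with regret $\tilde O(d^{3/2}\sqrt{V}+d^5)$. Here $V$ is the expected total squared deviation of the observed losses from an arbitrary fixed function, which the algorithm neither knows nor estimates. The leading term is the best known worst-case bound with the horizon $T$ replaced by $V$. In stochastic environments the same algorithm has regret $O(d^4(\sup_x \frac{\sigma^2(x)}{\Delta(x)}+d^2)\log T)$, where $\sigma^2(x)$ and $\Delta(x)$ are the variance and the gap of the point $x$. It also tolerates corruption and adapts to the squared path length of the losses. A variant gives gap-variance-dependent best-of-both-worlds bounds for bandit submodular minimization. The analysis shows that curvature earns negative regret, enough to pay for all the variance that a local affine prediction cannot remove.
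\end{abstract}

\section{Introduction}
In bandit convex optimization (BCO), a player is given a convex body $\cX\subset\re^d$. In each round $t=1,\dots,T$, the environment selects a loss function $\ell_t:\cX\to[0,1]$ that is convex in expectation. The player selects $X_t\in\cX$ and sees the single number $\ell_t(X_t)$. The goal is to minimize the regret
\begin{equation}\label{eq:regret}
R(T)=\sup_{x^*\in\cX}\E\left[\sum_{t=1}^T\bigl(\ell_t(X_t)-\ell_t(x^*)\bigr)\right].
\end{equation}
The problem includes multi-armed bandits (MAB), linear bandits and bandit submodular minimization \citep{lattimore2024}. After a long line of work, the best known bound against an adversary is $\tilde O(d^{3/2}\sqrt T)$ \citep{bakhtiari2026}.

For MAB, much more than the worst case is understood. Best-of-both-worlds (BOBW) algorithms combine $\sqrt T$ adversarial regret with logarithmic stochastic regret \citep{bubeck2012,zimmert2021}. \citet{ito2022} went further by making such an algorithm sensitive to variance. Their stochastic regret is $O(\sum_{i\ne i^*}(\sigma_i^2/\Delta_i+1)\log T)$ for variances $\sigma_i^2$ and gaps $\Delta_i$. Their adversarial regret scales with the square root of the empirical variation of the losses. Behind these bounds is one principle: regret is controlled by the squared error of the best fixed prediction of the losses, measured on the actions actually played.

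It is natural to ask whether this principle needs a parametric model. The known proofs for MAB and linear bandits learn the prediction by online regression and subtract it from the observations. The regression costs $O(\log T)$ per parameter. Convex functions form a nonparametric class, for which the same step would cost a power of $T$. In addition, the existing $\sqrt T$ methods for adversarial BCO trust their loss estimates only in a focus region and rely on restart tests. It is unclear how to tune those to an unknown variance.

\subsection{Contribution of This Work}
We prove that the principle holds for all bounded convex losses. A \emph{reference sequence} $m=(m_t)$ consists of functions $m_t:\cX\to[0,1]$, each determined by the history before round $t$. These functions need not be convex or continuous, and the player does not see them. Put
\begin{equation}\label{eq:V}
V(m)=\E\left[\sum_{t=1}^T\bigl(\ell_t(X_t)-m_t(X_t)\bigr)^2
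+d^2\sum_{t=2}^T\bigl(m_t(X_t)-m_{t-1}(X_t)\bigr)^2\right].
\end{equation}
The second sum vanishes for a fixed reference function. Our bounds involve a parameter
\[
\Gamma=\Theta\bigl(d^3\min\{d,\log T\}\bigr),
\]
defined in \eqref{eq:params}. Table~\ref{tab:params} lists the other quantities. Throughout, $O(\cdot)$ hides absolute constants only.

\begin{theorem}\label{thm:main}
In every environment and for every reference sequence $m$, the algorithm of Section~\ref{sec:alg} satisfies
\begin{equation}\label{eq:master}
R(T)=O\left(\sqrt{\Gamma\,V(m)\log T}+d^2\Gamma\log T\right).
\end{equation}
In a stochastic environment with $\sigma^2(x)\le\sigma_0^2+\kappa\Delta(x)$ for all $x\in\cX$, where $\sigma_0,\kappa\ge0$, we have $R(T)=O(\cR)$ for
\begin{equation}\label{eq:sto}
\cR=\sigma_0\sqrt{\Gamma T\log T}+(\kappa+d^2)\,\Gamma\log T .
\end{equation}
If that environment is corrupted at level $C$, then $R(T)=O(\cR+\sqrt{C\cR})$. In adversarial environments,
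\begin{equation}\label{eq:adv}
R(T)=O\left(\sqrt{\Gamma\log T\,\min\{T,\,L^*,\,T-L^*,\,Q_\infty,\,d^2V_2\}}+d^2\Gamma\log T\right).
\end{equation}
\end{theorem}

The only inputs of the algorithm are $\cX$ and $T$. We assume no smoothness, strong convexity or Lipschitz continuity. Since $\Gamma=O(d^4)$, the choice $\sigma_0=0$ gives
\[
R(T)=O\left(d^4\Bigl(\sup_{x\in\cX}\frac{\sigma^2(x)}{\Delta(x)}+d^2\Bigr)\log T\right),
\]
with the convention $0/0=0$. This is the convex counterpart of the gap-variance-dependent bound. Its dependence on the ratio $\sigma^2/\Delta$ and on $T$ cannot be improved (Section~\ref{sec:lower}). Since also $\Gamma=O(d^3\log T)$, the leading term of \eqref{eq:master} is $O(d^{3/2}\sqrt{V(m)}\log T)$. Table~\ref{tab:compare} gives a comparison with earlier work.

\begin{table}[t]
\centering
\caption{Quantities in the regret bounds.}\label{tab:params}
\begin{tabular}{ll}
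\toprule
Quantity & Meaning\\
\midrule
$\Delta(x)$, $\sigma^2(x)$ & Gap and loss variance of the point $x$\\
$L^*=\inf_x\E[\sum_t\ell_t(x)]$ & Total loss of the best point\\
$Q_\infty=\inf_{\bar\ell}\E[\sum_t\|\ell_t-\bar\ell\|_\infty^2]$ & Variation around a fixed $\bar\ell:\cX\to[0,1]$\\
$V_2=\E[\sum_{t\ge2}\|\ell_t-\ell_{t-1}\|_\infty^2]$ & Squared path length\\
$C=\E[\sum_t\|\ell_t-\ell'_t\|_\infty]$ & Total corruption of the i.i.d.\ losses $\ell'_t$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[t]
\centering
\caption{Types of guarantee. ``Obl.'' means that the adversary must be oblivious.}\label{tab:compare}
\begin{tabular}{llccccc}
\toprule
 & Losses & $\sqrt T$ & $\sqrt{Q_\infty}$ & $\sqrt{V_2}$ & $(\Delta,\sigma^2)$ & $(\Delta,\sigma^2,C)$\\
\midrule
\citet{ito2022} & MAB & \checkmark & \checkmark & & \checkmark & \checkmark\\
\citet{zhang2026} & MAB & obl. & obl. & obl. & & \\
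\citet{ito2023} & linear & \checkmark & \checkmark & & \checkmark & \checkmark\\
\citet{bakhtiari2026} & convex & \checkmark & & & & \\
Theorem~\ref{thm:main} & convex & \checkmark & \checkmark & \checkmark & \checkmark & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

When the action set is finite, logarithmic regret is possible even if the optimal action is noisy. A small change to the algorithm achieves this for every finite problem with a convex rounding, as defined in Section~\ref{sec:setup}.

\begin{theorem}\label{thm:finite}
For a finite action set with a $d$-dimensional convex rounding, the algorithm of Appendix~\ref{app:finite} satisfies
\[
R(T)=O\left(\sqrt{\Gamma\log T\min\{L^*,T-L^*\}}+\Gamma\log T\right).
\]
In a stochastic environment with a unique optimal action $i^*$, corrupted at level $C\ge0$, it satisfies
\[
R(T)=O\bigl(\cR'+\sqrt{C\cR'}\bigr),\qquad
\cR'=\Bigl(1+\max_{i\ne i^*}\frac{\sigma_i^2+\sigma_{i^*}^2}{\Delta_i}\Bigr)\Gamma\log T .
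\]
In particular, these bounds hold for bandit submodular minimization over the $2^d$ subsets of a $d$-element set.
\end{theorem}

Two ideas drive the proofs. The first is a second-order method whose potential grows only linearly far from the current point. Convexity lets us credit observed curvature at this linear rate to \emph{every} comparator, so no focus region or restart test is needed. The second is that this method earns negative regret in proportion to the curvature it meets. The same curvature bounds the squared distance from the loss to an affine function on the exploration ellipsoid. It therefore suffices to predict the loss by an affine function in local coordinates.

\subsection{Related Work}
Variation bounds for MAB and linear bandits go back to \citet{hazan2011}. They were developed through optimistic predictions by \citet{rakhlin2013}, \citet{wei2018} and \citet{ito2020}. \citet{ito2023} extended variance-dependent BOBW bounds to linear losses. From \citet{ito2022} we take the idea of setting the learning rate by the observed prediction error. The self-bounding argument is that of \citet{wei2018} and \citet{zimmert2021}.

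\citet{bubeck2019} cancelled a variance term in MAB by biasing play toward the last arm, and our tilted sampling follows this idea. \citet{zhang2026} showed that their method attains a squared path-length bound against oblivious adversaries. \citet{yu2026} prove gradient-variation bounds for BCO with two function values per round, and describe the one-point case as open. Our $V_2$ measures variation in function values, which cannot be ignored with one-point feedback: adding a random constant to each loss acts as noise but changes no gradient. Noise that vanishes at the optimum was studied in purely stochastic settings by \citet{lumbreras2024} and \citet{zhan2025}.

One-point gradient estimates for BCO are due to \citet{flaxman2005}. \citet{bubeck2017} gave the first polynomial-time algorithm with $\mathrm{poly}(d)\sqrt T$ adversarial regret, up to logarithms. We follow the second-order methods of \citet{suggala2021}, \citet{lattimore2023}, \citet{fokkema2024} and \citet{bakhtiari2026} in estimating curvature and paying for exploration with a log-determinant; see also \citet{he2026}. The bound of \citet{bakhtiari2026} holds with high probability, whereas ours concern the expected regret \eqref{eq:regret}. For bandit submodular minimization, \citet{ito2022sub} combined logarithmic stochastic regret with adversarial regret of about $T^{2/3}$.

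\section{Problem Setup}\label{sec:setup}
Let $\E_t$ denote expectation given the history before round $t$, which includes all earlier loss functions and all earlier random choices of the player. Given this history, $\ell_t$ is independent of the player's randomization in round $t$. We assume that
\[
f_t(x)=\E_t[\ell_t(x)]\quad\text{is convex on }\cX .
\]
The realized function $\ell_t$ need not be convex, so the model allows arbitrary bounded noise. All functions and selections are taken to be measurable. We assume $T\ge d+2$.

We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. After rescaling, $\cX$ has the same volume as $B$.

\paragraph{Stochastic environment}
The $\ell_t$ are i.i.d., with mean $\mu(x)$ and variance $\sigma^2(x)$ at the point $x$. The gap is $\Delta(x)=\mu(x)-\inf\mu$.

\paragraph{Adversarial environment}
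The law of $\ell_t$ is an arbitrary function of the history.

\paragraph{Stochastic environment with adversarial corruption}
Functions $\ell'_t$ are drawn i.i.d., and they define $\mu$, $\sigma^2$ and $\Delta$. The adversary sees $\ell'_t$ and the history, and replaces $\ell'_t$ by $\ell_t$. The mean $f_t$ must remain convex.

\paragraph{Finite action sets}
Suppose that the losses are defined on a finite set $\mathcal A$. A \emph{convex rounding} is a known family $(\mathcal P_x)_{x\in\cX}$ of distributions on $\mathcal A$ that contains every point mass and makes $f_t(x)=\sum_i\mathcal P_x(i)\E_t[\ell_t(i)]$ convex. For MAB and linear bandits, take $\cX=\mathrm{conv}\,\mathcal A$ and any $\mathcal P_x$ with mean $x$. For submodular losses, take $\cX=[0,1]^d$ and threshold $x$ at a uniformly random level. Then $f_t$ is the Lov\'asz extension, which is convex \citep{lovasz1983}.

\section{Proposed Algorithm}\label{sec:alg}
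The parameters are
\begin{equation}\label{eq:params}
n=d+2,\quad \gamma=\log T,\quad w=\frac1{100d},\quad
k=\max\Bigl\{1,\sqrt{\frac{d}{40\gamma}}\Bigr\},\quad
r=\frac{kw}{16},\quad \Gamma=\frac{40n^2}{r^2}.
\end{equation}
Note that $1\le k\le\sqrt d$.

The \emph{state} $(c,M,z)$ consists of an anchor $c\in\re^d$, a $d\times d$ matrix $M$ with positive determinant, and a displacement $z\in\re^d$. Its \emph{center} is $x=c+M^{-1}z$. We write $U=M(\cX-x)$ for the domain in local coordinates, and $\lambda(M)=(\det M)^{1/d}$. Initially $z=0$, $M(\cX-c)\subset B$ and $\lambda(M)\ge n^{-2}$. Such a state exists by John's theorem \citep{ball1997}.

There are two basic operations. For $b\in\re^d$ and a small symmetric matrix $G$, let $N=(I+2G)^{1/2}$ and define
\begin{align*}
\textsc{Step}(b,G):&\quad (c,M,z)\leftarrow\bigl(c+M^{-1}N^{-2}Gz,\ NM,\ N^{-1}(z-4b)\bigr),\\
\textsc{Reset}:&\quad (c,M,z)\leftarrow(c,\ M/2,\ 0).
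\end{align*}
The first is a Newton-type update with gradient $b$ and curvature $G$. The second returns to the anchor and doubles the scale. Constraints are handled by \emph{cuts}. A cut is a pair $(b,G)$ such that
\begin{equation}\label{eq:cut}
|b|\le1,\qquad G\succeq0,\qquad \tr G=1,\qquad \ip bu+|Gu|\le w/2\quad\text{for all }u\in U .
\end{equation}

The algorithm also keeps an affine prediction $\ip{\theta_t}{\varphi(y)}=\theta_{t,0}+s_t(y)$, where
\[
\varphi(y)=(1,\sqrt n\,y),\qquad \theta_t=(\theta_{t,0},\theta_{t,1})\in\Theta=[0,1]\times B,\qquad s_t(y)=\sqrt n\ip{\theta_{t,1}}y .
\]
It starts from $\theta_1=0$, $Z_0=0$ and the regularization parameter $\beta_1=c_0d^2\Gamma$. The absolute constant $c_0\ge8$ is fixed in the proof of Lemma~\ref{lem:pred}. Let $\pi:\re^d\to\cX$ be the identity on $\cX$ and send all other points to one fixed point of $\cX$. Put $W(y)=yy^\top-\frac12(1-|y|^2)I$. Round $t$ is as follows.

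\begin{enumerate}
\item \textbf{Repair.} Repeat the following. If $|z|>1/2$, apply \textsc{Reset}. Otherwise, if there is a cut $(b,G)$, apply $\textsc{Step}(\frac w{24}b,\frac w{24}G)$. Otherwise, leave the loop.
\item \textbf{Play.} Draw $y_t\in B$ with density $\omega_t(y)=1-2\Gamma s_t(y)/\beta_t$ relative to the uniform distribution. Let $\Phi_t(y)=\pi(x+rM^{-1}y)$. Play $X_t=\Phi_t(y_t)$ and observe $Y_t=\ell_t(X_t)$.
\item \textbf{Update the state.} With $D_t=(Y_t-\theta_{t,0})/\omega_t(y_t)$, apply $\textsc{Step}(b_t,G_t)$ for
\[
(b_t,G_t)=\frac{nD_t}{r\beta_t}\bigl(y_t,\ kW(y_t)\bigr).
\]
\item \textbf{Update the prediction.} Let $\varepsilon_t=Y_t-\ip{\theta_t}{\varphi(y_t)}$ and $\eta=1/(2n+2)$. Let $\theta_{t+1}$ be the Euclidean projection of $\theta_t+\eta\varepsilon_t\varphi(y_t)$ onto $\Theta$.
\item \textbf{Update the learning rate.} Let $Z_t=Z_{t-1}+\varepsilon_t^2$. If $\Gamma Z_t>\gamma\beta_t^2$, set $\beta_{t+1}=2\beta_t$ and $M\leftarrow M/2$. Otherwise set $\beta_{t+1}=\beta_t$.
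\end{enumerate}

Since $s_t$ is odd and $|s_t|\le\sqrt n$ on $B$, the function $\omega_t$ is a density with values in $[1/2,3/2]$. Hence $|D_t|\le2$. As $\|W(y)\|\le1$ and $\beta_t\ge\Gamma$, every call of \textsc{Step} satisfies
\begin{equation}\label{eq:small}
|z|\le1/2,\qquad |b|\le1/20,\qquad \|G\|\le1/4 .
\end{equation}

\begin{remark}
The analysis allows the repair loop to stop in any state that is safe in the sense of Lemma~\ref{lem:safe}. Suppose that $\cX$ is a polytope given by at most $T^2$ inequalities. It then suffices to try the pairs $(\nu,\nu\nu^\top)$, where $\nu$ is the unit normal of an inequality defining $U$. If none is a cut, all offsets exceed $w/4$ and the state is safe. The expected number of repairs is polynomial by Lemma~\ref{lem:regret}. For such domains, including the cube, the algorithm therefore uses an expected polynomial number of matrix operations after initialization. We make no claim about running time for general bodies.
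\end{remark}

\section{Regret Analysis for the Proposed Algorithm}
This section proves Theorem~\ref{thm:main} from five lemmas. Their proofs are in Appendix~\ref{app:proofs}.

\subsection{Overview of the analysis}
We define a nonnegative \emph{surplus} $S$ that collects the curvature met, the gain from tilting, and the number of repairs. We then prove
\begin{align}
R(T)+S&\le O\bigl(\sqrt{\Gamma\gamma\,\E[Z_T]}+\beta_1\gamma\bigr),\label{eq:first}\\
\E[Z_T]&\le O\bigl(V(m)+d^2S+d^2\gamma\bigr).\label{eq:second}
\end{align}
So the affine prediction can do much worse than $m$ only if the player has earned a large surplus. Substitute \eqref{eq:second} into \eqref{eq:first}. The surplus contributes $O(\sqrt{d^2\Gamma\gamma S})-S\le O(d^2\Gamma\gamma)$, and \eqref{eq:master} follows.

\subsection{Analysis of the second-order update}
Fix $x^*\in\cX$. Let $a$ be uniform on $(1-1/T)x^*+\cX/T$, with expectation $\E_a$. For a state $(c,M,z)$ put
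\[
q=M(a-c),\qquad u=q-z=M(a-x),\qquad h=\sqrt{1+|q|^2},\qquad e=q/h .
\]
Our potential is
\[
\Psi(c,M,z)=\E_a\Bigl[h-\tfrac14\ip zq+\tfrac18|z|^2\Bigr]+\frac1{100}\log\frac{4T}{\lambda(M)} .
\]

\begin{lemma}\label{lem:pot}
Suppose that $|z|\le1$.
\begin{enumerate}
\item[(a)] $\Psi\ge\frac12\E_a[h]\ge\frac12$.
\item[(b)] Under \eqref{eq:small}, $\textsc{Step}(b,G)$ keeps $|z|\le1$ and increases $\Psi$ by at most
\[
\E_a\ip{b+Ge}u-w\tr G+\rho(b,G),\qquad \rho(b,G)=5|b|^2+2|Gz|^2+2w\|G\|_F^2 .
\]
\item[(c)] Each operation of the repair loop decreases $\Psi$ by at least $w^2/96$.
\item[(d)] If $\lambda(M)\ge w/16$, then $2\Psi(c,M/2,z)\le\Psi(c,M,z)+O(\gamma)$.
\end{enumerate}
\end{lemma}

In particular, $|z|\le1$ at all times, and the repair loop terminates.

\begin{lemma}\label{lem:safe}
The repair loop ends in a \emph{safe} state. This means that $|z|\le1/2$, and that there are at most $T^2$ vectors $e_i\in B$ such that $P=\{v:\max_i|\ip{e_i}v|\le1\}$ satisfies $\frac w8P\subset U$.
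\end{lemma}

Let $\E_y$ and $\|\cdot\|_2$ be the expectation and the $L^2$ norm for $y$ uniform on $B$. Let $\Pi$ be the orthogonal projection onto affine functions. Since $\E_y[yy^\top]=I/n$, the coordinates of $\varphi$ are orthonormal and $\E_y[W]=0$. Define
\[
F_t=f_t\circ\Phi_t,\qquad g_t=n\E_y[F_t(y)\,y],\qquad H_t=n\E_y[F_t(y)W(y)],\qquad \chi_t=\max\{\tr H_t,0\}.
\]
The number $\chi_t$ measures the curvature of the loss on the exploration ellipsoid. The next lemma gives it two roles.

\begin{lemma}\label{lem:convex}
In round $t$, for all $v\in U/r$ and $e\in B$,
\begin{align}
\ip{g_t+kH_te}v-16\tr H_t&\le F_t(v)-\E_y[F_t]-\chi_t+O(T^{-14})(1+|v|),\label{eq:tangent}\\
\|F_t-\Pi F_t\|_2^2&\le6k\chi_t+O(T^{-14}).\label{eq:affine}
\end{align}
\end{lemma}

Inequality \eqref{eq:tangent} holds however far $v$ is from the ellipsoid, and its left side matches Lemma~\ref{lem:pot}(b). Let $\cN_t$ be the number of repair operations in round $t$, and define
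\[
S=\E\left[\sum_{t=1}^T\Bigl(\chi_t+\frac{\Gamma}{\beta_t}|\theta_{t,1}|^2+\cN_t\Bigr)\right].
\]

\begin{lemma}\label{lem:regret}
Inequality \eqref{eq:first} holds in every environment.
\end{lemma}

\subsection{Analysis of the prediction error}
We compare $\theta_t$ with the best affine approximation to $m_t$ on the current ellipsoid. By \eqref{eq:affine}, the error of this approximation is controlled by $\chi_t$ and by the distance from $m_t$ to $f_t$. The approximation changes when the ellipsoid moves. Large moves come only from repairs and from the few doublings of $\beta_t$. Small moves are paid for by the gain from tilting.

\begin{lemma}\label{lem:pred}
Inequality \eqref{eq:second} holds for every reference sequence $m$.
\end{lemma}

This completes the proof of \eqref{eq:master}. In the rest of the section we may assume $R(T)\ge0$.

\subsection{Stochastic setting (with adversarial corruption)}\label{sec:sto}
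Take $m_t=\mu$. Since $(\ell_t-\mu)^2\le2(\ell'_t-\mu)^2+2|\ell_t-\ell'_t|$, we have $V(m)\le2\E[\sum_t\sigma^2(X_t)]+2C$. The definition of regret gives $\E[\sum_t\Delta(X_t)]\le R(T)+2C$. Therefore
\[
V(m)\le2\sigma_0^2T+2\kappa R(T)+(4\kappa+2)C .
\]
Insert this into \eqref{eq:master} and use $O(\sqrt{\Gamma\gamma\kappa R(T)})\le R(T)/2+O(\kappa\Gamma\gamma)$. We get
\[
R(T)=O\bigl(\cR+\sqrt{(\kappa+1)\Gamma\gamma C}\bigr)=O(\cR+\sqrt{C\cR}).
\]
The uncorrupted case is $C=0$.

\subsection{Adversarial setting}\label{sec:adv}
Each term of \eqref{eq:adv} comes from one choice of $m$. A fixed function $m_t=\bar\ell$ gives $Q_\infty$, and $Q_\infty\le T/4$. The choice $m_1=0$, $m_t=\ell_{t-1}$ gives $V(m)\le2d^2(1+V_2)$. The choice $m_t=1$ gives $V(m)\le\E[\sum_t(1-Y_t)]\le T-L^*$. Finally, $m_t=0$ gives $V(m)\le\E[\sum_tY_t]=L^*+R(T)$, and we solve \eqref{eq:master} for $R(T)$ as above. This proves Theorem~\ref{thm:main}.

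\section{Regret Lower Bound for Stochastic Setting}\label{sec:lower}
The classical change-of-measure argument of \citet{lai1985} shows that the term $\kappa\log T$ in \eqref{eq:sto} is needed already for $d=1$.

\begin{proposition}\label{prop:lower}
For every $\kappa\ge1$ there is a stochastic environment on $[0,1]$ with $\sigma^2(x)\le\kappa\Delta(x)$ and the following property. Any algorithm with regret $O(T^{2/3})$ in all stochastic environments has $\liminf_{T\to\infty}R(T)/\log T\ge\kappa/17$ in this one.
\end{proposition}
\begin{proof}
Let $\delta=1/(4\kappa)$. In environment $\pm$, the loss at $x$ equals $1/2$ with probability $1-x$, and is otherwise Bernoulli with mean $1/2\pm\delta$. In environment $+$ we have $\Delta(x)=\delta x$ and $\sigma^2(x)\le x/4=\kappa\Delta(x)$. The regrets are $R_+=\delta\E_+[\sum_tX_t]$ and $R_-=\delta\E_-[\sum_t(1-X_t)]$.

The relative entropy between the two Bernoulli laws is at most $4\delta^2/(1/4-\delta^2)\le22\delta^2$. The relative entropy between the two laws of all observations is thus at most $22\delta R_+$. The Bretagnolle--Huber inequality for the event $\{\sum_tX_t>T/2\}$ gives $R_++R_-\ge\frac14\delta T\exp(-22\delta R_+)$. Hence $22\delta R_+\ge(\frac13-o(1))\log T$.
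\end{proof}

\section{Conclusion}
We have shown that variance can be exploited, together with robustness to an adaptive adversary, for all bounded convex losses. The reference function never has to be learned, because curvature pays for whatever an affine prediction misses. We have not optimized the constants or the additive term $d^2\Gamma\log T$. Two features of the MAB result of \citet{ito2022} remain open for general convex roundings: removing $\sigma_{i^*}^2$ from Theorem~\ref{thm:finite}, and adding a $Q_\infty$-dependent bound to that theorem.

\appendix
\section{Omitted Proofs}\label{app:proofs}
For $y$ uniform on $B$ and any $e\in B$, we have
\begin{equation}\label{eq:tails}
\Pr[|\ip ey|>1/k]\le2T^{-20},\qquad \Pr[1-|y|^2>1/k]\le T^{-20}.
\end{equation}
If $k=1$, both probabilities are zero. Otherwise $d/(2k^2)=20\gamma$. The first bound then follows from the spherical cap estimate $\Pr[\ip ey>s]\le\exp(-ds^2/2)$ \citep[Lemma~2.2]{ball1997}. The second probability equals $(1-1/k)^{d/2}\le\exp(-d/(2k^2))$. We also use $k^2\le d\le n\le T$ freely.

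\subsection{Proof of Lemma~\ref{lem:pot}}
(a) The vector $q$ is uniform on a set of volume $(\lambda(M)/T)^d\,\mathrm{vol}(B)$. Hence $|q|\ge\lambda(M)/(2T)$ with probability at least $1/2$, and $\E_ah\ge\lambda(M)/(4T)$. It follows that $\log(4T/\lambda(M))\ge-\log\E_ah\ge-\E_ah$. The bracket in $\Psi$ is at least $3h/4$, which gives the claim.

(b) Primes denote new values. Put $\zeta=z-4b$, so that
\[
q'=Nq-N^{-1}Gz,\qquad z'=N^{-1}\zeta .
\]
The matrices $N$ and $G$ commute, and $\|N^{-2}\|\le2$. Thus $|z'|\le\sqrt2(\frac12+\frac15)<1$. Next, $|q'|^2=|q|^2+2\ip{Gq}u+|N^{-1}Gz|^2$. Concavity of the square root and $h\ge1$ give
\[
h'\le h+\ip{Ge}u+|Gz|^2 .
\]
Since $N^{-2}=I-2N^{-2}G$, we have $\ip{z'}{q'}=\ip\zeta q-\zeta^\top N^{-2}Gz$ and $|z'|^2=|\zeta|^2-2\zeta^\top N^{-2}G\zeta$. Therefore
\[
-\tfrac14\ip{z'}{q'}+\tfrac18|z'|^2=-\tfrac14\ip zq+\tfrac18|z|^2+\ip bu+2|b|^2+\zeta^\top N^{-2}Gb .
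\]
The last term is at most $2|Gz||b|+2|b|^2\le|Gz|^2+3|b|^2$. The logarithmic term of $\Psi$ changes by $-w\log\det N$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, we have $\log\det N\ge\tr G-2\|G\|_F^2$. Adding these bounds proves (b).

(c) Consider a cut, and let $\tau=w/24$. By \eqref{eq:cut}, $\ip{b+Ge}u\le w/2$ and $\rho(b,G)\le6$. By (b), the change in $\Psi$ is at most $\tau w/2-\tau w+6\tau^2=-w^2/96$.

Now consider a \textsc{Reset}, so that $1/2<|z|\le1$. With $s=|q|$,
\[
\sqrt{1+s^2}-\sqrt{1+s^2/4}\ge\frac{3s^2}{8\sqrt{1+s^2}}\ge\frac14\min\{s,s^2\}.
\]
The bracket in $\Psi$ thus decreases by at least
\[
\tfrac14\bigl(\min\{s,s^2\}-|z|s\bigr)+\tfrac18|z|^2\ge\tfrac1{16}|z|^2\ge\tfrac1{64}.
\]
The logarithmic term increases by $(\log2)/100<1/128$. The net decrease exceeds $1/128\ge w^2/96$.

(d) Twice the new bracket is $\sqrt{4+|q|^2}-\frac14\ip zq+\frac14|z|^2$. This exceeds the old bracket by at most $9/8$. Twice the new logarithmic term exceeds the old one by $\frac1{100}\log(16T/\lambda(M))\le O(\gamma)$. \qed

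\subsection{Proof of Lemma~\ref{lem:safe}}
We use a separation argument like the one behind John's theorem. When the loop ends, $|z|\le1/2$ and no cut exists. Let $\mathcal K$ be the convex hull of the compact set $\{(u,ue^\top):u\in U,\ e\in B\}$. We claim that $(0,\frac w4I)\in\mathcal K$.

If not, there are $b$ and $G_0$ with $\ip bu+u^\top G_0e<\frac w4\tr G_0$ for all $u\in U$ and $e\in B$. Let $G=(G_0G_0^\top)^{1/2}$. Then $|Gu|=|G_0^\top u|$ and $\tr G\ge\tr G_0$, so
\[
\ip bu+|Gu|<\tfrac w4\tr G\qquad(u\in U).
\]
In particular $(b,G)\ne0$. If $|b|\le\tr G$, then $(b,G)/\tr G$ is a cut. Otherwise $\nu=b/|b|$ satisfies $\ip\nu u\le w/4$ on $U$, and $(\nu,\nu\nu^\top)$ is a cut. Both cases are contradictions.

By Carath\'eodory's theorem, there is a convex combination with at most $d^2+d+1\le T^2$ terms such that $\sum_ip_iu_i=0$ and $\sum_ip_iu_ie_i^\top=\frac w4I$. In particular $0\in U$. For $v\in P$,
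\[
\frac w8v=\sum_ip_i\,\frac{1+\ip{e_i}v}2\,u_i .
\]
The coefficients are nonnegative and sum to at most one. So this point lies in $U$. \qed

\subsection{Proof of Lemma~\ref{lem:convex}}
We omit the index $t$.

\paragraph{A Lipschitz extension}
The function $F$ has values in $[0,1]$ and is convex on $U/r\supset\frac2kP$. Since $B\subset P$, each $y\in P/k$ satisfies $y+B/k\subset U/r$. Hence the subgradients of $F$ at such $y$ have norm at most $k$. Let $\tilde F$ be the supremum of the supporting affine functions of $F$ at points of $P/k$. It is convex and $k$-Lipschitz on $\re^d$. It equals $F$ on $P/k$ and is at most $F$ on $U/r$.

On $B$ we have $|F-\tilde F|\le1+k$, and \eqref{eq:tails} gives $\Pr[y\notin P/k]\le2T^{-18}$. Thus
\begin{equation}\label{eq:close}
\E_y|F-\tilde F|+\|F-\tilde F\|_2^2=O(T^{-17}).
\end{equation}
Define $\tilde g$ and $\tilde H$ from $\tilde F$ as $g$ and $H$ were defined from $F$. Then
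\begin{equation}\label{eq:close2}
|g-\tilde g|+\|H-\tilde H\|=O(T^{-16}),\qquad |\tr H-\tr\tilde H|=O(T^{-15}).
\end{equation}

\paragraph{Integration by parts}
Let $\E_\phi$ be expectation under the density $\frac n2(1-|y|^2)$ relative to the uniform law on $B$. This density is symmetric and vanishes on the boundary. Integration by parts gives
\[
\tilde g=\E_\phi[\nabla\tilde F],\qquad \tilde H=\E_\phi[\nabla\tilde F\,y^\top].
\]
Taking the trace in the definition of $\tilde H$ gives $\tr\tilde H=n(\E_y\tilde F-\E_\phi\tilde F)$. By convexity,
\begin{equation}\label{eq:trace}
0\le\E_\phi\tilde F-\tilde F(0)\le\E_\phi\ip{\nabla\tilde F}y=\tr\tilde H .
\end{equation}
In particular $|\chi-\tr\tilde H|=O(T^{-15})$.

\paragraph{Proof of \eqref{eq:tangent}}
We average the tangent planes of $\tilde F$ with weights tilted in the direction $e$. Let $\xi(y)$ be $k\ip ey$ clipped to $[-1,1]$. Then $0\le1+\xi\le2$ and $\E_\phi\xi=0$. Put $\mathsf B(y)=\tilde F(0)-\tilde F(y)+\ip{\nabla\tilde F(y)}y\ge0$. For $v\in U/r$ and almost every $y$,
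\[
F(v)\ge\tilde F(v)\ge\tilde F(0)-\mathsf B(y)+\ip{\nabla\tilde F(y)}v .
\]
Multiply by $1+\xi$ and apply $\E_\phi$:
\[
F(v)\ge\tilde F(0)-2\E_\phi\mathsf B+\E_\phi\bigl[(1+\xi)\ip{\nabla\tilde F}v\bigr].
\]
By \eqref{eq:trace}, the first two terms satisfy
\[
\tilde F(0)-2\E_\phi\mathsf B=2\E_\phi\tilde F-\tilde F(0)-2\tr\tilde H
\ge\E_\phi\tilde F-2\tr\tilde H\ge\E_y\tilde F-3\tr\tilde H .
\]
Without clipping, the last term would be $\ip{\tilde g+k\tilde He}v$. By \eqref{eq:tails}, clipping changes it by at most $nk^2T^{-20}|v|$. Therefore
\[
\ip{\tilde g+k\tilde He}v-16\tr\tilde H\le F(v)-\E_y\tilde F-13\tr\tilde H+T^{-18}|v| .
\]
Now use $\tr\tilde H\ge0$, \eqref{eq:close} and \eqref{eq:close2}.

\paragraph{Proof of \eqref{eq:affine}}
Let $l$ be a supporting affine function of $\tilde F$ at $0$. On $B$ we have $0\le\tilde F-l\le2k$. By \eqref{eq:trace}, $\E_y[\tilde F-l]=\E_y\tilde F-\tilde F(0)\le(1+1/n)\tr\tilde H$. Hence $\|\tilde F-l\|_2^2\le3k\tr\tilde H$. The claim follows from $\|F-\Pi F\|_2^2\le2\|\tilde F-l\|_2^2+2\|F-\tilde F\|_2^2$. \qed

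\subsection{Proof of Lemma~\ref{lem:regret}}\label{app:regret}
Let $\Psi_t$ and $\Psi_t^+$ be the potentials just before and just after item~3 of round $t$. Let $\bar\E_t[\,\cdot\,]=\E_t[\,\cdot\,/\omega_t(y_t)]$, which is the conditional expectation when $y_t$ is uniform. On nonnegative variables, $\frac12\bar\E_t\le\E_t\le\frac32\bar\E_t$.

\paragraph{One round}
Since $\E_y[y]=0$ and $\E_y[W]=0$, we have
\begin{equation}\label{eq:unbiased}
\beta_t\,\E_t[(b_t,G_t)]=(g_t,kH_t)/r .
\end{equation}
Suppose that $|\ip zy|\le1/k$ and $1-|y|^2\le1/k$. Then $|W(y)z|\le5/(4k)$ and $\|W(y)\|_F\le3\sqrt d/(2k)$, so $\rho(y,kW(y))\le10$. By \eqref{eq:tails}, this fails with probability $O(T^{-20})$. In all cases $\rho(y,kW(y))=O(d)$. Put $\Sigma_t=\bar\E_t(Y_t-\theta_{t,0})^2\le1$. Since $\E_tD_t^2\le2\Sigma_t$, we obtain
\begin{equation}\label{eq:rem}
\beta_t\,\E_t[\rho(b_t,G_t)]\le\frac{\Gamma}{\beta_t}\Sigma_t+O(T^{-19}).
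\end{equation}

Apply Lemma~\ref{lem:pot}(b), and then \eqref{eq:tangent} with $v=u/r$, noting that $wk/r=16$. We have $F_t(v)=f_t(a)\le f_t(x^*)+1/T$ by convexity. We also have $\E_a[1+|v|]=O(d)\Psi_t$ by Lemma~\ref{lem:pot}(a). The result is
\begin{equation}\label{eq:oneround}
\E_y[F_t]-f_t(x^*)\le\beta_t(\Psi_t-\E_t\Psi_t^+)-\chi_t+\frac{\Gamma}{\beta_t}\Sigma_t+\frac1T+O(T^{-13})\Psi_t .
\end{equation}

\paragraph{Penalty terms}
A safe state has $\frac w8B\subset U$, so $\lambda(M)\ge w/8$. After item~3 we still have $\lambda(M)\ge w/16$, so Lemma~\ref{lem:pot}(d) applies to a doubling. Also $\beta_tw^2/96\ge1$, and the initial potential is $O(\gamma)$. Lemma~\ref{lem:pot}(c) and (d) therefore give
\begin{equation}\label{eq:between}
\beta_1\Psi_1\le O(\gamma)\beta_1-\cN_1,\qquad
\beta_{t+1}\Psi_{t+1}\le\beta_t\Psi_t^++O(\gamma)(\beta_{t+1}-\beta_t)-\cN_{t+1}.
\end{equation}
Since $\Psi_T^+\ge0$, it follows that $\sum_t\beta_t(\Psi_t-\Psi_t^+)\le O(\gamma)\beta_T-\sum_t\cN_t$.

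Inequalities \eqref{eq:oneround} and \eqref{eq:between} also give $\E\Psi_{t+1}\le(1+O(T^{-13}))\E\Psi_t+O(\gamma)$. Hence $\E\Psi_t=O(T\gamma)$, and the last two terms of \eqref{eq:oneround} sum to $O(1)$ in expectation.

\paragraph{Stability terms}
The tilt gives $\E_tY_t=\E_y[F_t]-\frac{2\Gamma}{\beta_t}\bar\E_t[s_t(y_t)(Y_t-\theta_{t,0})]$. Moreover,
\[
(Y_t-\theta_{t,0})^2-2s_t(y_t)(Y_t-\theta_{t,0})=\varepsilon_t^2-s_t(y_t)^2,
\qquad \bar\E_t[s_t(y_t)^2]=|\theta_{t,1}|^2 .
\]
Therefore
\begin{equation}\label{eq:tilt}
\E_tY_t-\E_y[F_t]+\frac{\Gamma}{\beta_t}\Sigma_t\le\frac{\Gamma}{\beta_t}\bigl(2\E_t\varepsilon_t^2-|\theta_{t,1}|^2\bigr).
\end{equation}
We have $\Gamma\varepsilon_t^2\le4n\Gamma\le\gamma\beta_1^2$. By induction, $\Gamma Z_{t-1}\le\gamma\beta_t^2$ and $\Gamma Z_t\le2\gamma\beta_t^2$. Using $\sum_t(Z_t-Z_{t-1})/\sqrt{Z_t}\le2\sqrt{Z_T}$ and the doubling rule, we get
\begin{equation}\label{eq:tuning}
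\sum_{t=1}^T\frac{\Gamma\varepsilon_t^2}{\beta_t}\le2\sqrt{2\Gamma\gamma Z_T},\qquad
\beta_{T+1}\le\beta_1+2\sqrt{\Gamma Z_T/\gamma}.
\end{equation}

Add \eqref{eq:oneround} and \eqref{eq:tilt}, sum over $t$, and take expectations. The bounds above and Jensen's inequality give
\[
\E\Bigl[\sum_t(Y_t-f_t(x^*))\Bigr]+S\le O\bigl(\sqrt{\Gamma\gamma\E Z_T}+\beta_1\gamma\bigr).
\]
Neither $S$ nor $Z_T$ depends on $x^*$, so \eqref{eq:first} follows. \qed

\subsection{Proof of Lemma~\ref{lem:pred}}
Let $\bar m_t=m_t\circ\Phi_t$ and $\vartheta_t=\E_y[\bar m_t\varphi]$. Then $\Pi\bar m_t=\ip{\vartheta_t}\varphi$, and $\vartheta_t\in\Theta$ by Bessel's inequality. Put $\varepsilon_t^*=Y_t-\ip{\vartheta_t}{\varphi(y_t)}$. No implicit constant in this proof depends on $c_0$.

\paragraph{Tracking}
We start with the usual analysis of gradient descent for the square loss \citep{herbster2001}. Since $\eta|\varphi|^2\le1/2$ on $B$ and projection is nonexpansive,
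\begin{align*}
|\theta_{t+1}-\vartheta_t|^2-|\theta_t-\vartheta_t|^2
&\le-2\eta\varepsilon_t(\varepsilon_t-\varepsilon_t^*)+\tfrac\eta2\varepsilon_t^2\\
&=\eta\bigl((\varepsilon_t^*)^2-\tfrac12\varepsilon_t^2-\ip{\theta_t-\vartheta_t}{\varphi(y_t)}^2\bigr).
\end{align*}
By orthonormality, $\E_t\ip{\theta_t-\vartheta_t}{\varphi(y_t)}^2\ge\frac12|\theta_t-\vartheta_t|^2$. Thus
\[
\tfrac\eta2\E\varepsilon_t^2\le(1-\tfrac\eta2)\E|\theta_t-\vartheta_t|^2-\E|\theta_{t+1}-\vartheta_t|^2+\eta\E(\varepsilon_t^*)^2 .
\]
We also have $(1-\frac\eta2)|\theta_{t+1}-\vartheta_{t+1}|^2\le|\theta_{t+1}-\vartheta_t|^2+\frac2\eta|\vartheta_{t+1}-\vartheta_t|^2$. Summing over $t$ gives
\begin{equation}\label{eq:track}
\E Z_T\le O(d)+2\sum_{t=1}^T\E(\varepsilon_t^*)^2+O(d^2)\sum_{t=1}^{T-1}\E|\vartheta_{t+1}-\vartheta_t|^2 .
\end{equation}

\paragraph{Approximation error}
Let $\mathcal E_t=\E_t(Y_t-m_t(X_t))^2$. Jensen's inequality gives $\|F_t-\bar m_t\|_2^2\le2\mathcal E_t$. Hence, by \eqref{eq:affine},
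\begin{align*}
\E_t(\varepsilon_t^*)^2&\le2\mathcal E_t+3\|\bar m_t-\Pi\bar m_t\|_2^2\\
&\le2\mathcal E_t+6\|F_t-\bar m_t\|_2^2+6\|F_t-\Pi F_t\|_2^2
\le14\mathcal E_t+36k\chi_t+O(T^{-14}).
\end{align*}
The first sum in \eqref{eq:track} is therefore $O(V(m)+kS+1)$.

\paragraph{Movement}
Let $\vartheta'_t=\E_y[(m_t\circ\Phi_{t+1})\varphi]$. Bessel's inequality gives
\[
|\vartheta_{t+1}-\vartheta'_t|^2\le2\E_{t+1}\bigl(m_{t+1}(X_{t+1})-m_t(X_{t+1})\bigr)^2 .
\]
These terms contribute $O(V(m))$ to \eqref{eq:track}. It remains to bound $|\vartheta'_t-\vartheta_t|$, which is always at most one.

By \eqref{eq:tuning} and $Z_T\le4nT$, there are $O(\gamma)$ doublings. So the rounds that are followed by a doubling or by a repair operation contribute $O(d^2(\gamma+S))$ to \eqref{eq:track}.

In any other round the state changes only through $\textsc{Step}(b_t,G_t)$. The new center $x'$ satisfies $M(x'-x)=-N^{-2}(G_tz+4b_t)$. Hence $\Phi_{t+1}=\Phi_t\circ A$ for the affine map
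\[
A(y)=N^{-1}y-N^{-2}(G_tz+4b_t)/r .
\]
We have $\|N^{-1}-I\|\le2\|G_t\|$, and both $|b_t|$ and $\|G_t\|$ are at most $kn|D_t|/(r\beta_t)$. For $y\in B$ this gives
\[
|A(y)-y|\le\frac{11kn|D_t|}{r^2\beta_t}\le\delta_t:=\frac{k\Gamma|D_t|}{n\beta_t}\le1 .
\]
Comparing support functions shows that $(1-\delta_t)B\subset A(B)\subset(1+\delta_t)B$. The uniform laws on $A(B)$ and $B$ are thus within total variation distance $1-(\frac{1-\delta_t}{1+\delta_t})^d\le2d\delta_t$.

In $\vartheta'_t=\E_y[\bar m_t(A(y))\varphi(y)]$, replacing $\varphi(y)$ by $\varphi(A(y))$ costs at most $\sqrt n\,\delta_t$. Since $|\bar m_t\varphi|=O(\sqrt d)$ on $2B$, we conclude that
\[
|\vartheta'_t-\vartheta_t|=O(d^{3/2}\delta_t)=O\bigl(d\,\Gamma|D_t|/\beta_t\bigr).
\]
Finally, $\E_tD_t^2\le8\E_t\varepsilon_t^2+12|\theta_{t,1}|^2$ and $\beta_t\ge c_0d^2\Gamma$. These rounds therefore contribute at most
\[
O(d^4)\,\E\Bigl[\sum_t\frac{\Gamma^2}{\beta_t^2}D_t^2\Bigr]\le O(c_0^{-2})\,\E Z_T+O(d^2)S
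\]
to \eqref{eq:track}. Choose $c_0$ so that the coefficient of $\E Z_T$ is at most $1/2$. Collecting the terms proves \eqref{eq:second}. \qed

\section{Modification for Finite Action Sets}\label{app:finite}
Here we prove Theorem~\ref{thm:finite}. The aim of the modification is to make updates rare when one action has almost all the probability. Set $\beta_1=\Gamma$, and replace the affine prediction by a scalar $\theta_t$ with $\theta_1=0$. Keep items~1 and~5 of the algorithm, and replace items~2--4 by the following.

Draw $y_t$ and $y'_t$ independently and uniformly from $B$. Independently draw $I_t\sim\mathcal P_{\Phi_t(y_t)}$ and $I'_t\sim\mathcal P_{\Phi_t(y'_t)}$. Play only $I_t$, and observe $Y_t=\ell_t(I_t)$. Let $J_t=\mathbf 1[I_t\ne I'_t]$ and $\varepsilon_t=J_t(Y_t-\theta_t)$. Apply \textsc{Step} with
\[
(b_t,G_t)=\frac{n\varepsilon_t}{r\beta_t}\bigl(y_t-y'_t,\ k(W(y_t)-W(y'_t))\bigr).
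\]
Set $\theta_{t+1}=Y_t$ if $J_t=1$, and $\theta_{t+1}=\theta_t$ otherwise. Condition \eqref{eq:small} still holds.

\paragraph{The basic bound}
Let $\psi$ be a bounded function with $\E_y\psi=0$. The variable
\[
(\ell_t(I_t)-\theta_t)\bigl(\psi(y_t)-\psi(y'_t)\bigr)
\]
has conditional mean $\E_y[F_t\psi]$. On the event $I_t=I'_t$, it changes sign when $(y_t,I_t)$ and $(y'_t,I'_t)$ are exchanged. Multiplying it by $J_t$ therefore leaves its mean unchanged. This proves \eqref{eq:unbiased}.

Since $\rho$ is the square of a norm, the difference of two samples costs at most a factor of four. So \eqref{eq:rem} and \eqref{eq:oneround} hold with $\Sigma_t=\E_t\varepsilon_t^2$. Here we take for $x^*$ a point whose rounding is the point mass at the comparator action. Now $\E_tY_t=\E_y[F_t]$, and \eqref{eq:between} and \eqref{eq:tuning} are unchanged. Summing as in Appendix~\ref{app:regret} gives $R(T)=O(\sqrt{\Gamma\gamma\E Z_T}+\Gamma\gamma)$.

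Among the rounds with $J_t=1$, each observed loss serves as the prediction at most once. Hence $Z_T\le2+4\sum_tJ_t(Y_t-\bar m)^2$ for every constant $\bar m\in[0,1]$, and
\begin{equation}\label{eq:finite}
R(T)=O\left(\sqrt{\Gamma\gamma\,\E\Bigl[\sum\nolimits_tJ_t(Y_t-\bar m)^2\Bigr]}+\Gamma\gamma\right).
\end{equation}
The choices $\bar m=0$ and $\bar m=1$ give the adversarial bound, as in Section~\ref{sec:adv}.

\paragraph{Stochastic environments with corruption}
Take $\bar m=\mu_{i^*}$. Let $p_t$ be the conditional law of $I_t$, and let $\kappa=\max_{i\ne i^*}(\sigma_i^2+\sigma_{i^*}^2)/\Delta_i$. Then
\begin{align*}
\E_t\bigl[J_t(\ell'_t(I_t)-\bar m)^2\bigr]
&=\sum_ip_t(i)(1-p_t(i))(\sigma_i^2+\Delta_i^2)\\
&\le\sum_{i\ne i^*}p_t(i)(\sigma_i^2+\sigma_{i^*}^2+\Delta_i^2)
\le(\kappa+1)\E_t[\Delta_{I_t}].
\end{align*}
As in Section~\ref{sec:sto}, the expectation in \eqref{eq:finite} is at most $2(\kappa+1)(R(T)+2C)+2C$. Solving for $R(T)$ gives $R(T)=O(\cR'+\sqrt{C\cR'})$. \qed

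\end{document}
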